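# Stone's Theorem under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone's theorem says that the $k_n$-nearest neighbor rule is universally consistent on i.i.d. data in $\mathbb R^d$ whenever $k_n\to\infty$ and $k_n/n\to0$. If instances may depend on earlier labels, the rule can fail. Consistency has been recovered for smoothed adaptive processes, under the stronger requirement $k_n/\log n\to\infty$.

We show that Stone's original conditions suffice, for every measurable regression function and every reference measure on $\mathbb R^d$. Consequently, if the sampler is restricted to a fixed family of distributions, nearest neighbors are universally consistent whenever any rule is. We also determine the cost of adaptivity. Over $N$ rounds of $\sigma$-smooth sampling, the classical variance term $1/k$ becomes
$$\Theta\!\left(\min\left\{1,\ \frac{\log(1/\sigma)+\min\{d,\log(N/k)\}}{k}\right\}\right)$$
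in the worst case, for all $\sigma\le1/3$ and $N\ge64k$. The proofs treat the noise of the rule as a local version of the step calibration error of Qiao and Zhao [QZ25].

## 1 Introduction

The nearest neighbor rule is among the oldest methods of nonparametric prediction [CH67]. It predicts the label of a new instance by averaging the labels of the $k$ closest past instances. Its main justification is Stone's theorem [Sto77]: on i.i.d. data in $\mathbb R^d$, the rule learns every regression function as long as
$$k_n\to\infty\qquad\text{and}\qquad k_n/n\to0. \tag{1}$$
The first condition averages out the label noise, and the second keeps the neighbors close.

Instances often react to past labels. For example, the patients referred to a clinic this month may depend on which patients recovered last month. Each label is still unbiased when it is drawn. However, its value now affects where later instances land, and so whether it will be counted as a neighbor. The noise need not average out.

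Bhattacharjee, So and Dasgupta [BSD25] showed that unrestricted adaptivity breaks the rule. They recovered consistency when the conditional laws of the instances are uniformly dominated by a reference measure and $k_n/\log n\to\infty$. The logarithm could well be necessary. In $n$ rounds, even a smoothed sampler can place points at resolution $1/\mathrm{poly}(n)$, which allows about $\log n$ steps of binary search on the labels. This leaves two questions.

> *Do Stone's conditions suffice under smoothed adaptive sampling?*
>
> *By how much can adaptivity inflate the variance of the nearest neighbor rule?*

We answer the first affirmatively, and the second up to universal constants.

### 1.1 Overview of Results

**Adaptivity inflates the noise.** Without adaptivity, label noise contributes $O(1/k)$ to the squared error, in every dimension. An adaptive sampler can increase this by exploiting either its own precision or the dimension.

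**Proposition 4.1, Informally.** *A $\sigma$-smooth sampler in $\mathbb R^d$ can inflate the noise by a factor of order $\log(1/\sigma)+\min\{d,\log(N/k)\}$, up to the trivial limit of $k$.*

In particular, no dimension-free bound can avoid the logarithm of the horizon.

**Stone's conditions suffice.** In every fixed dimension, the logarithm disappears.

**Theorem 5.3 and Corollary 5.4, Informally.** *Under (1), the rule is almost surely consistent for every uniformly dominated process on $\mathbb R^d$. Against a family of distributions that is not uniformly dominated, no rule is universally consistent.*

The theorem also covers stationary ergodic nonlinear autoregressions with conditional densities. It needs no mixing rate and no continuity.

**A tight noise bound.** The two effects in Proposition 4.1 account for the entire cost of adaptivity.

**Theorem 5.6, Informally.** *Proposition 4.1 is tight up to a universal constant.*

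For fixed $\sigma$, this gives the i.i.d. rate $N^{-2\beta/(2\beta+d)}$ for $\beta$-Hölder regression with $2\beta<d$, with no logarithmic loss (Corollary 5.7).

### 1.2 Related Work

The closest work is [BSD25], discussed above. It follows Dasgupta and So [DS24], who proved that the 1-nearest neighbor rule is consistent for noiseless labels and uniformly dominated processes in upper doubling spaces. We quote the hypotheses of these two papers from memory, and no proof below depends on them. To our knowledge, neither the case $k_n=O(\log n)$ nor the worst-case variance had been resolved.

For i.i.d. data, almost sure versions of Stone's theorem appear in [DGKL94]. Kulkarni and Posner [KP95] allow arbitrary instances that do not react to the label noise. Without restrictions on the process, standard local rules can fail even where learning is possible [GMY98, Bla22]. Absolute continuity of conditional laws was used for ergodic density estimation in [Gyö81].

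Smoothed online learning was developed in [RST11, HRS24]. Blanchard, Shetty and Rakhlin [BSR26] characterize the online learnability of VC classes by a generalized smoothness condition. Our Proposition 4.2 is the analogous necessity statement, and its random-label argument is standard [Han21].

Our main idea comes from Qiao and Zhao [QZ25], who study calibration measures. They consider a martingale sum restricted to the rounds whose forecast lies below a threshold chosen in hindsight. A batched binary search inflates this sum by $\sqrt{\log(1/\sigma)}$, and chaining shows that nothing worse can happen under smoothing [QZ25, Section 5.3]. Proposition 4.1 and Lemma 5.5 adapt these two arguments. We also use Stone's cone argument. Lemma 5.1 is a martingale relative of the inequalities for read-$k$ families [Fin92, GLSS15].

## 2 Preliminaries

### 2.1 Adaptive Sampling

**The protocol.** Let $(\mathcal X,\rho)$ be a separable metric space with a Borel probability measure $\nu$. Let $\eta:\mathcal X\to[0,1]$ be measurable, and let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration. Round $t\ge1$ proceeds as follows.

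1. An instance $X_t$ is drawn from an $\mathcal F_{t-1}$-measurable law $\mu_t$.
2. A tie-breaker $U_t\sim\mathsf{Unif}[0,1]$ is drawn independently of $(\mathcal F_{t-1},X_t)$. We write $Z_t=(X_t,U_t)$.
3. The learner predicts a value in $[0,1]$. It then sees a label $Y_t\in[0,1]$ with $\mathbb E[Y_t\mid\mathcal F_{t-1},Z_t]=\eta(X_t)$.

The pair $(Z_t,Y_t)$ is $\mathcal F_t$-measurable. We write $\xi_t=Y_t-\eta(X_t)$, $\mathcal Z=\mathcal X\times[0,1]$ and $\lambda=\nu\otimes\mathsf{Unif}[0,1]$.

**Smoothness.** The process is *$\sigma$-smooth* if $\mu_t\le\nu/\sigma$ for all $t$. A family $\mathcal U$ of laws is *uniformly dominated* by $\nu$ if, for every $\varepsilon>0$, there is $\delta>0$ such that $\nu(A)\le\delta$ implies $\mu(A)\le\varepsilon$ for all $\mu\in\mathcal U$. Our consistency theorem needs only the following weaker property.

**Definition 2.1.** Adapted variables $I_t\in\{0,1\}$ are *$(p,\sigma)$-flags*, for an integer $p\ge1$ and $\sigma\in(0,1]$, if
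$$\Pr[I_t=1,\ Z_t\in A\mid\mathcal F_{t-p}]\le\lambda(A)/\sigma\quad\text{for all $t$ and all measurable }A.$$
The process is *nearly smooth* if, for every $\varepsilon>0$, there are $p$, $\sigma$ and $(p,\sigma)$-flags with $\limsup_N\frac1N\sum_{t\le N}(1-I_t)\le\varepsilon$ almost surely.

**Fact 2.2.** *The process is nearly smooth in each of the following cases.*

1. *All $\mu_t$ belong to a family that is uniformly dominated by $\nu$.*
2. *$(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic, and for some $p\ge1$ the law of $X_0$ given $(X_t,Y_t)_{t\le-p}$ is almost surely absolutely continuous with respect to $\nu$. Here the filtration is generated by the data and independent tie-breakers.*

The facts in this section are proved in Appendix A.

### 2.2 Nearest Neighbors and Step Functions

**The rule.** From a query $z=(x,u)$, order the points $z'=(x',u')$ lexicographically by $(\rho(x,x'),|u-u'|)$, and call this order $\preceq_z$. For $n>k$, let $\mathcal N_n(z)$ index the first $k$ of $Z_1,\dots,Z_{n-1}$ in this order, with any remaining ties broken by index. The estimate and its noise are
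$$\hat\eta_n(z)=\frac1k\sum_{t\in\mathcal N_n(z)}Y_t,\qquad \Xi_n(z)=\frac1k\sum_{t\in\mathcal N_n(z)}\xi_t.$$
The $k_n$-nearest neighbor rule predicts $\hat\eta_n(Z_n)$ with $k=k_n$, and predicts arbitrarily if $n\le k_n$. A rule is *consistent* if the average over $n\le N$ of the distance between its prediction and $\eta(X_n)$ tends to zero almost surely. For fixed $k$, we define
$$\mathsf{Noise}_{N,k}=\frac1N\sum_{n=k+1}^N\mathbb E\big[\Xi_n(Z_n)^2\big].$$

**Measuring distance by mass.** Let
$$F_z(z')=\lambda\{z'':z''\preceq_z z'\},\qquad B_m(z)=\{z':F_z(z')<m\},\qquad R_n(z)=\max_{t\in\mathcal N_n(z)}F_z(Z_t).$$
For $Z'\sim\lambda$, the variable $F_z(Z')$ is the randomized probability integral transform of $\rho(x,X')$, so it is uniform on $[0,1]$. In particular, $\lambda(B_m(z))=m$ for $m\le1$. Since $F_z$ is monotone in $\preceq_z$,
$$\{t<n:F_z(Z_t)<R_n(z)\}\subseteq\mathcal N_n(z)\subseteq\{t<n:F_z(Z_t)\le R_n(z)\}. \tag{2}$$

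### 2.3 Tame Spaces

We isolate the geometry that the proofs use. A measurable subset of $\mathcal Z$ is an *$m$-clique* if any two of its points satisfy $z'\in B_m(z)$ or $z\in B_m(z')$.

**Definition 2.3.** A measurable set $G\subseteq\mathcal Z$ is *$(m,\Gamma)$-tame* if, for every $w\in\mathcal Z$, the set $\{z\in G:w\in B_m(z)\}$ is a union of at most $\Gamma$ $m$-cliques. The space $(\mathcal X,\rho,\nu)$ is *tame* if, for every $\delta>0$, there is $\Gamma\ge1$ such that every $m\in(0,1]$ admits an $(m,\Gamma)$-tame set $G$ with $\lambda(G)\ge1-\delta$.

Write $\mathrm{Ball}(x,r)$ for a closed metric ball. We call a space of diameter at most $1$ *upper doubling* if, for some $c,d>0$, every ball is covered by $2^d$ balls of half its radius and $\nu(\mathrm{Ball}(x,r))\le cr^d$ always holds.

**Fact 2.4.** *In a $d$-dimensional normed space with any $\nu$, the whole of $\mathcal Z$ is $(m,5^d+2)$-tame for every $m$. Upper doubling spaces are also tame.*

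**Fact 2.5.** *Let $G$ be $(m,\Gamma)$-tame with $m\le1$. For every $w\in\mathcal Z$, finite measure $Q$ on $\mathcal Z$ and $a>0$,*
$$\lambda\{z\in G:w\in B_m(z)\}\le2\Gamma m, \tag{3}$$
$$Q\{z\in G:Q(B_m(z))\le a\}\le2\Gamma a/m. \tag{4}$$

## 3 Technical Overview

Fix a query $z$ and put $P_t=F_z(Z_t)$. By (2), up to ties,
$$k\,\Xi_n(z)=\sum_{t<n}\xi_t\,\mathbf 1[P_t\le R_n(z)].$$
This is a step calibration sum in the sense of [QZ25]. The $P_t$ play the role of forecasts, and $R_n(z)$ is a threshold chosen in hindsight. If the process is $\sigma$-smooth, each $P_t$ has conditional density at most $1/\sigma$.

### 3.1 Two Ways to Inflate the Noise

**Example 1: Precision.** Sample $L$ batches of about $k/L$ points on a segment. Move right after a batch with positive noise and left otherwise, halving the step each time. All positive batches end up to the left of all negative ones, so a query from the left sees noise of order $\sqrt{L/k}$. Smoothness allows $L\approx\log(1/\sigma)$.

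**Example 2: Dimension.** A smooth sampler can search more deeply if it searches more slowly. In $\mathbb R^d$, one segment can supply the neighbors of $S=e^{\Omega(d)}$ separate query locations. Only a $1/S$ fraction of the rounds must then be spent searching, which allows $L\approx\log(S/\sigma)$.

### 3.2 Controlling the Noise

**Warm-up: A $\log N$ factor.** Cut $[0,1]$ into cells of length $\sigma k/N$, each of which receives at most $k$ of the $P_t$ in expectation. Chaining controls the sum inside a cell. A union bound over the cells then inflates the variance by $\log(N/(k\sigma))$.

**Removing the $\log N$ factor.** The sampler can keep a region nearly empty for a long time, but querying the region fills it. We show that most queries therefore have $R_n(Z_n)=O(k/N)$. The number of relevant cells then no longer depends on $N$.

**Almost sure convergence.** When $k_n$ grows slowly, the failure probabilities at a fixed query are not summable. We instead bound the measure of the set of bad queries. By (3), one observation affects only a measure $O(k/n)$ of queries. A supermartingale argument turns this into a failure probability of $e^{-\Omega(n)}$.

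## 4 The Cost of Adaptivity

### 4.1 Noise from Binary Search

**Proposition 4.1.** *There is a universal $c>0$ such that, for all $d,k\ge1$, $\sigma\le1/3$ and $N\ge64k$, there are a measure $\nu$ on Euclidean $\mathbb R^d$ and a $\sigma$-smooth process with $\eta\equiv1/2$ for which*
$$\mathsf{Noise}_{N,k}\ge c\min\left\{1,\frac{\log(1/\sigma)+\min\{d,\log(N/k)\}}k\right\}.$$

*Proof.* The labels are independent fair bits. Set
$$S=\min\left\{\big\lceil e^{(d-1)/18}\big\rceil,\Big\lfloor\frac N{16k}\Big\rfloor\right\},\quad K=\Big\lceil\frac N{16kS}\Big\rceil,\quad L=\min\left\{k,\Big\lfloor\log_2\Big(1+\frac S{3\sigma}\Big)\Big\rfloor\right\}.$$
Then $N/(16k)\le KS\le N/(8k)$ and $L\ge1$. It suffices to prove a lower bound of $\Omega(L/k)$. Let $b$ be the least odd integer with $b\ge2k/L$, so that $2k\le Lb\le4k$.

**The measure.** For $d\ge2$, choose unit vectors $v_1,\dots,v_S\in\mathbb R^{d-1}$ with pairwise inner products at most $1/3$. They can be chosen greedily from the normalized hypercube: by Hoeffding's inequality, each choice excludes at most an $e^{-(d-1)/18}$ fraction of it. For $d=1$, we have $S=1$ and take $v_1=0$.

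A *gadget* consists of the *satellites* $(0,v_i)$ and the *sites* $(j2^{-L-1},0)$ for $1\le j<2^L$. Distinct satellites are at distance at least $\sqrt{4/3}$. The distance from a satellite to site $j$ increases with $j$ and is below $\sqrt{5/4}$.

Take $K$ translated gadgets and one *idle point*, all at mutual distance at least $10$. The measure $\nu$ puts mass $1/3$ on the idle point, $1/3$ uniformly on the satellites, and $1/3$ uniformly on the sites.

**The sampler.** Each gadget runs a search with $L$ batches of $b$ samples, starting at site $2^{L-1}$. A batch is *positive* if most of its labels are $1$, and *negative* otherwise. After batch $i<L$, the site index increases by $2^{L-1-i}$ if the batch was positive, and decreases by that amount otherwise.

A positive batch lies to the left of all later batches, and a negative batch lies to their right. Hence every positive batch lies to the left of every negative batch.

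In each of the first $N-\lfloor N/64\rfloor$ rounds, with probability $1/S$ the sampler *calls* a uniformly random gadget. If that gadget's search is unfinished, its current site is sampled. In all other cases the idle point is sampled. Each of the last $\lfloor N/64\rfloor$ rounds samples a uniformly random satellite.

The conditional density with respect to $\nu$ is at most $3$ at the idle point and the satellites, and at most $3(2^L-1)/S$ at a site. Both are at most $1/\sigma$.

**The noise.** Fix one of the last $\lfloor N/64\rfloor$ rounds, say $n$, and condition on its satellite. Consider three events.

1. Its gadget was called at least $4k$ times, so the search finished. The number of calls is binomial with mean at least $7.5k$, so a Chernoff bound gives probability at least $1/2$.
2. At least $L/2$ of the gadget's batches are positive. Given the first event, this has probability at least $1/2$.
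3. The satellite was visited at most $k/2$ times before round $n$. The expected number of visits is at most $k/4$, so this has probability at least $1/2$, independently of the first two events.

All three hold with probability at least $1/8$. In that case the positive batches contain at least $k$ points. The neighbors of $Z_n$ are the earlier visits to its satellite, together with at least $k/2$ points from positive batches.

Let $\mathcal H$ be generated by the calls, the satellite choices, the tie-breakers and the signs of all completed batches. It determines every $Z_t$ and the three events. Given $\mathcal H$, satellite labels are still fair. By exchangeability within a batch, a round $t$ in a positive batch has
$$\mathbb E[\xi_t\mid\mathcal H]=\frac{\mathbb E|W|}{2b}\ge\frac1{\sqrt{12b}},$$
where $W$ is a sum of $b$ independent signs. The inequality follows from $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{b/3}$.

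Thus $\mathbb E[\Xi_n(Z_n)\mid\mathcal H]\ge1/\sqrt{48b}$ with probability at least $1/8$. Jensen's inequality gives $\mathbb E[\Xi_n(Z_n)^2]\ge1/(384b)\ge L/(1536k)$. There are at least $N/128$ such rounds. ∎

### 4.2 Necessity of Domination

**Proposition 4.2.** *Suppose that no probability measure uniformly dominates $\mathcal U$. Then every rule is inconsistent for some $\eta$ and some process with all $\mu_t\in\mathcal U$.*

*Proof.* We use the Bartle–Dunford–Schwartz theorem [DuS58, IV.9.1–2]: if $\sup_{\mu\in\mathcal U}\mu(E_j)\to0$ whenever $E_j\downarrow\emptyset$, then some probability measure uniformly dominates $\mathcal U$. Hence there are $\varepsilon>0$ and $E_j\downarrow\emptyset$ with $\sup_\mu\mu(E_j)>\varepsilon$ for all $j$.

Recursively choose $\mu_t\in\mathcal U$ and $j_1<j_2<\cdots$ so that the disjoint sets $A_t=E_{j_t}\setminus E_{j_{t+1}}$ satisfy $\mu_t(A_t)>\varepsilon$ and $\sum_{s\le t}\mu_s(E_{j_{t+1}})\le1/2$. Draw $X_t\sim\mu_t$ independently. Let $\eta$ equal an independent fair bit on each $A_t$ and zero elsewhere, and let $Y_t=\eta(X_t)$.

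With probability at least $\varepsilon/2$, the point $X_t$ is the first to land in $A_t$. So every rule has expected error at least $\varepsilon/4$ in every round. By dominated convergence, it cannot be consistent for every realization of $\eta$. ∎

## 5 Guarantees for Nearest Neighbors

### 5.1 Most Neighborhoods Are Small

We start with a concentration inequality for the measure of a set of bad queries.

**Lemma 5.1.** *Let $(\mathcal G_i)$ be a filtration. For $i\le n$, let $V_i(z)$ and $A_i(z)$ be bounded, jointly measurable random functions on $\mathcal Z$, with $V_i$ adapted and $A_i$ predictable. Suppose that*
$$\mathbb E[e^{V_i(z)}-1\mid\mathcal G_{i-1}]\le A_i(z)\ \text{ for every }z,\qquad\lambda\{z:V_i(z)\ne0\}\le q\ \text{ always}.$$
*Then, for $\delta,s>0$ with $\delta s\ge2$,*
$$\Pr\Big[\lambda\Big\{z:\sum_{i\le n}(V_i(z)-A_i(z))\ge s\Big\}\ge\delta\Big]\le e^{-\delta s/(2q)}.$$

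*Proof.* Put $W_i=\exp\sum_{j\le i}(V_j-A_j)$ and $\Phi_i=\int\log(1+W_i)\,d\lambda$. Fix $i$ and define
$$\pi=\frac{W_{i-1}e^{-A_i}}{1+W_{i-1}e^{-A_i}},\qquad v=\log(1-\pi+\pi e^{V_i}).$$
The function $\pi$ is $\mathcal G_{i-1}$-measurable. By concavity of the logarithm,
$$\log\frac{1+W_i}{1+W_{i-1}}=v-\log(1-\pi+\pi e^{A_i})\le v-\pi A_i.$$
Since $v$ vanishes outside a set of measure at most $q$, Jensen's inequality gives
$$\exp\Big(\frac1q\int v\,d\lambda\Big)\le1+\frac1q\int(e^v-1)\,d\lambda=1+\frac1q\int\pi(e^{V_i}-1)\,d\lambda.$$
The conditional expectation of the right side is at most $\exp(q^{-1}\int\pi A_i\,d\lambda)$. Therefore $e^{\Phi_i/q}$ is a supermartingale. We have $\Phi_0=\log2\le\delta s/2$, while $\Phi_n\ge\delta s$ on the event in question. Markov's inequality finishes the proof. ∎

Now fix $(p,\sigma)$-flags. Let $g_t\le1/\sigma$ be a jointly measurable $\lambda$-density of $\Pr[I_t=1,Z_t\in\cdot\mid\mathcal F_{t-p}]$. Let $T_n=\{1\le t<n:t\equiv n \pmod p\}$, let $H_n=\sum_{t\in T_n}g_t$, and let $Q_n$ be the measure with density $H_n$.

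Given $m\le1$, an $(m,\Gamma)$-tame set $G$, and numbers $\tau>0$ and $a\ge4k$, define three $\mathcal F_{n-p}$-measurable sets:
$$\begin{aligned}
E_n^1&=\{z:H_n(z)\le\tau\},\\
E_n^2&=\{z\in G:H_n(z)>\tau,\ Q_n(B_m(z))\le a\},\\
E_n^3&=\Big\{z\in G:Q_n(B_m(z))>a,\ \sum_{t\in T_n}I_t\mathbf 1[Z_t\in B_m(z)]<k\Big\}.
\end{aligned}$$
The first set contains the queries that have received little sampling intensity. The second contains those that have received much more than their surroundings. The third contains those whose surroundings hold far fewer samples than expected.

**Lemma 5.2.** *Every $z\in G$ with $R_n(z)\ge m$ lies in $E_n^1\cup E_n^2\cup E_n^3$. Moreover:*

1. *$\sum_{n\ge1}\int g_n\mathbf 1[H_n\le\tau]\,d\lambda\le p(\tau+1/\sigma)$.*
2. *$\lambda(E_n^2)\le2\Gamma a/(m\tau)$.*
3. *$\mathbb E\lambda(E_n^3)\le e^{-a/4}$. If $\delta a\ge8$, then $\Pr[\lambda(E_n^3)\ge\delta]\le e^{-\delta a/(16\Gamma m)}$.*

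*Proof.* If $R_n(z)\ge m$, then fewer than $k$ past points lie in $B_m(z)$. This gives the inclusion.

For the first bound, fix $z$ and a residue class modulo $p$. Since $H_{n+p}(z)=H_n(z)+g_n(z)$, the terms $g_n(z)$ with $H_n(z)\le\tau$ sum to at most $\tau+1/\sigma$.

For the second, (4) gives $\tau\lambda(E_n^2)\le Q_n(E_n^2)\le2\Gamma a/m$.

For the third, define for $t\in T_n$
$$V_t(z)=-I_t\mathbf 1[z\in G,\ Z_t\in B_m(z)],\qquad A_t(z)=-\tfrac12\mathbf 1[z\in G]\int_{B_m(z)}g_t\,d\lambda.$$
By (3) and $e^{-1}-1\le-1/2$, these satisfy the hypotheses of Lemma 5.1 along $T_n$ with $q=2\Gamma m$. On $E_n^3$ we have $\sum_t(V_t-A_t)\ge a/2-k\ge a/4$, so the lemma gives the tail bound. For each fixed $z$, the variable $\exp\sum_t(V_t(z)-A_t(z))$ has mean at most $1$, which gives the bound in expectation. ∎

### 5.2 Consistency under Stone's Conditions

**Theorem 5.3.** *Suppose that the space is tame, the process is nearly smooth, and $(k_n)$ satisfies (1). Then, for every measurable $\eta$,*
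$$\frac1N\sum_{n\le N}|\hat\eta_n(Z_n)-\eta(X_n)|\to0\quad\text{almost surely}.$$

*Proof.* Fix $\varepsilon\in(0,1)$, and take $(p,\sigma)$-flags $I_t$ for this $\varepsilon$ from Definition 2.1. Put $\delta=\varepsilon\sigma$, take $\Gamma$ for this $\delta$ from Definition 2.3, and let $M=16\Gamma p/(\varepsilon\delta^2)$.

In round $n$, write $k=k_n$ and $m=Mk/n$. Since $m\to0$, we may ignore the finitely many rounds with $m>1$. Let $G$ be an $(m,\Gamma)$-tame set with $\lambda(G)\ge1-\delta$.

We will *discard* several $\mathcal F_{n-p}$-measurable sets of queries, and show that the estimate is accurate at every remaining query outside $E_n^1$. Below, the strong law means the strong law for bounded martingale differences, applied to each residue class.

**Step 1: Large neighborhoods.** Apply Lemma 5.2 with $\tau=\varepsilon n/p$ and $a=8k/\delta$. It gives $\lambda(E_n^2)\le\delta$ and
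$$\Pr[\lambda(E_n^3)\ge\delta]\le e^{-n/(2\Gamma M)}.$$
Discard $G^c$, $E_n^2$ and $E_n^3$. By Borel–Cantelli, their union almost surely has measure at most $3\delta$ for all large $n$. Every remaining $z\notin E_n^1$ has $R_n(z)<m$, so all its neighbors lie in $B_m(z)$.

**Step 2: The bias.** Let $\varepsilon'=\varepsilon\delta/(4\Gamma M)$. Take a second family of flags $I_t'$ for $\varepsilon'$, with parameters $(p',\sigma')$. Choose a Lipschitz function $f:\mathcal X\to[0,1]$ with $\int|f-\eta|\,d\nu\le\varepsilon'\sigma'$, and put
$$\omega_t=(1-I'_t)+I'_t\,|f(X_t)-\eta(X_t)|.$$
By the strong law, $\limsup_n\frac1n\sum_{t\le n}\omega_t\le2\varepsilon'$ almost surely. Discard the $z\in G$ that violate
$$\sum_{t\le n-p}\omega_t\mathbf 1[Z_t\in B_m(z)]\le\varepsilon k. \tag{5}$$
By (3) and Markov's inequality, their measure is at most $\frac{2\Gamma M}{\varepsilon n}\sum_{t\le n}\omega_t$. The upper limit of this quantity is at most $\delta$.

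Choose $r>0$ so that $f$ changes by at most $\varepsilon$ over distance $r$. Discard the $z=(x,u)$ with $|f(x)-\eta(x)|>\varepsilon$, which have measure at most $\delta$. Also discard those with $\nu(\mathrm{Ball}(x,r))<m$. Their measure tends to zero by separability.

For a remaining $z\notin E_n^1$, all neighbors are within distance $r$ of $x$. At most $p-1$ of them arrive after round $n-p$. Since $|f(X_t)-\eta(X_t)|\le\omega_t$, we obtain
$$\frac1k\sum_{t\in\mathcal N_n(z)}|\eta(X_t)-\eta(x)|\le3\varepsilon+\frac{p-1}k. \tag{6}$$

**Step 3: The noise.** Cut $[0,m)$ into $J=\lceil M/(\varepsilon\sigma')\rceil$ cells of length $h=m/J\le\varepsilon\sigma'k/n$. The number $J$ does not depend on $n$.

Write $P_t=F_z(Z_t)$. For each $0\le j<J$, apply Lemma 5.1 to the following tests over the rounds $t\le n-p$, with $V_t(z)=0$ for $z\notin G$.

- For each sign, take $V_t=(\pm\varepsilon\xi_t-\varepsilon^2)\mathbf 1[P_t<jh]$, $A_t=0$ and $s=\varepsilon^2k$. The moment hypothesis follows from Hoeffding's lemma, conditionally on $(\mathcal F_{t-1},Z_t)$.
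- For each residue class modulo $p'$, take $V_t=I'_t\mathbf 1[jh\le P_t<(j+1)h]$, $A_t=2h/\sigma'$ and $s=\varepsilon k/p'$. The moment hypothesis follows from Definition 2.1.

There are $(2+p')J$ tests, each with $q=2\Gamma m$. Use the lemma with $\delta'=\delta/((2+p')J)$. Since $k_n\to\infty$, the condition $\delta's\ge2$ eventually holds. Since $s/q$ is a positive constant times $n$, the failure probabilities are summable.

Discard the queries at which some test reaches its threshold $s$. Almost surely, they have measure at most $\delta$ for all large $n$.

Take a remaining $z\notin E_n^1$, and choose $j<J$ with $jh\le R_n(z)<(j+1)h$. By (2), the rounds with $P_t<jh$ are all neighbors, so there are at most $k$ of them. The first kind of test gives
$$\Big|\sum_{t\le n-p}\xi_t\mathbf 1[P_t<jh]\Big|\le2\varepsilon k.$$
Every other neighbor has $P_t\in[jh,(j+1)h)$. Among such rounds $t\le n-p$, the second kind of test shows that at most $2nh/\sigma'+\varepsilon k\le3\varepsilon k$ have $I'_t=1$. By (5), at most $\varepsilon k$ have $I'_t=0$. Therefore
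$$|\Xi_n(z)|\le6\varepsilon+\frac{p-1}k. \tag{7}$$

**Step 4: The actual queries.** Let $D_n$ be the union of the discarded sets. It is $\mathcal F_{n-p}$-measurable, and $\limsup_n\lambda(D_n)\le6\delta$ almost surely. Moreover,
$$\Pr[I_n=1,\ Z_n\in D_n\cup E_n^1\mid\mathcal F_{n-p}]\le\frac{\lambda(D_n)}\sigma+\int_{E_n^1}g_n\,d\lambda.$$
By Lemma 5.2(1) with $\tau=\varepsilon N/p$, the integrals for $n\le N$ sum to at most $\varepsilon N+p/\sigma$. By the strong law, the rounds with $I_n=0$ or $Z_n\in D_n\cup E_n^1$ therefore have upper density at most $8\varepsilon$.

In every other round, (6) and (7) bound the error by $9\varepsilon+2(p-1)/k_n$. So the average error almost surely has upper limit at most $17\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

Combining the theorem with Facts 2.2 and 2.4 and Proposition 4.2 gives a characterization.

**Corollary 5.4.** *Let $\mathcal U$ be a family of Borel probability measures on $\mathbb R^d$, equipped with any norm. Call a rule universally consistent if it is consistent for every $\eta$ and every adaptive process with all $\mu_t\in\mathcal U$. The following are equivalent.*

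1. *Some rule is universally consistent.*
2. *Some probability measure uniformly dominates $\mathcal U$.*
3. *The $k_n$-nearest neighbor rule is universally consistent for every sequence satisfying (1).*

**Classification.** For binary labels, the conditional excess error of the majority vote over the Bayes classifier is at most $2|\hat\eta_n(Z_n)-\eta(X_n)|$. By the strong law, its excess mistake rate tends to zero almost surely.

**Noiseless labels.** Suppose that $Y_t=\eta(X_t)$ and the process is uniformly dominated. Then $p=1$, Step 3 is unnecessary, and the proof never uses $k_n\to\infty$. So the 1-nearest neighbor rule is consistent on every tame space, including $\mathbb R^d$ with an arbitrary $\nu$.

**Time series.** Let $(Y_t)$ be stationary and ergodic in $[0,1]$. Suppose that, given the past, $Y_t$ has a Lebesgue density and mean $\eta(Y_{t-1},\dots,Y_{t-d})$. Fact 2.2 applies to $X_t=(Y_{t-1},\dots,Y_{t-d})$ with $p=d+1$ and $\nu$ uniform on $[0,1]^d$. So the nearest neighbor forecaster is consistent under (1).

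### 5.3 A Tight Noise Bound

A single grid was enough for consistency. For the sharp rate, we refine it dyadically as in [QZ25].

**Lemma 5.5.** *Let the process be $\sigma$-smooth. For every $z\in\mathcal Z$, $k<n\le N$ and $M,s\ge1$,*
$$\Pr\Big[R_n(z)<Mk/N\ \text{ and }\ |\Xi_n(z)|>22\sqrt{s/k}\Big]\le18(M/\sigma)e^{-s}.$$

*Proof.* Since $|\Xi_n|\le1$, we may assume $s\le k$. Put $P_t=F_z(Z_t)$, $J=\lceil M/\sigma\rceil$, $h=\sigma k/N$ and $\ell=\lfloor\log_2(k/s)\rfloor$.

At level $i$, cut $[0,Jh)$ into $J2^i$ equal half-open cells. Given $\mathcal F_{t-1}$, the value $P_t$ falls in a given level-$i$ cell with probability at most $2^{-i}k/N$. All sums below are over $t<n$.

**The coarse grid.** For $0\le j<J$, sum $\xi_t$ over the first $k$ rounds with $P_t<jh$, or over all such rounds if there are fewer. This is a martingale sum with at most $k$ active steps. By Hoeffding's lemma, it exceeds $\sqrt{ks}$ in absolute value with probability at most $2e^{-2s}$. The total failure probability is at most $2Je^{-s}$.

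**The intermediate levels.** Let $C$ be a level-$i$ cell with $1\le i\le\ell$. For $|\gamma|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\gamma\sum_t\xi_t\mathbf 1[P_t\in C]\Big)\le\exp(\gamma^22^{-i}k).$$
Take $\gamma=\pm\sqrt{2^is/k}$. Except with probability $2e^{-s-i}$,
$$\Big|\sum_t\xi_t\mathbf 1[P_t\in C]\Big|\le(2+i)2^{-i/2}\sqrt{ks}.$$
Over all cells and levels, the failure probability is at most $2Je^{-s}\sum_{i\ge1}(2/e)^i\le6Je^{-s}$.

**The last level.** Since $2^{-\ell}k\le2s$, the number of $P_t$ in a level-$\ell$ cell has exponential moment at most $e^{4s}$. Except with probability $J2^\ell e^{-s-\ell}\le Je^{-s}$, every such cell contains at most $5s+\ell\le7\sqrt{ks}$ of them.

**Combining the levels.** Suppose that all these bounds hold and $R_n(z)<Mk/N\le Jh$. Let $r_i$ be $R_n(z)$ rounded down to the level-$i$ grid. Each interval $[r_{i-1},r_i)$ is either empty or a level-$i$ cell.

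By (2), all rounds with $P_t<r_\ell$ are neighbors. In particular, at most $k$ rounds have $P_t<r_0$. All other neighbors lie in a single level-$\ell$ cell. Hence
$$k|\Xi_n(z)|\le\Big(1+\sum_{i\ge1}(2+i)2^{-i/2}+7\Big)\sqrt{ks}\le22\sqrt{ks}.$$
The total failure probability is at most $9Je^{-s}\le18(M/\sigma)e^{-s}$. ∎

**Theorem 5.6.** *There is a universal $C$ such that, for every $\sigma$-smooth process in a $d$-dimensional normed space and all $N>k$,*
$$\mathsf{Noise}_{N,k}\le C\min\left\{1,\frac{\log(e/\sigma)+\min\{d,\log(N/k)\}}k\right\}.$$
*In an arbitrary separable metric space, the same bound holds with $d=\infty$.*

*Proof.* Clearly $\mathsf{Noise}_{N,k}\le1$. Define
$$\psi(s)=\frac1N\sum_{n=k+1}^N\Pr\big[|\Xi_n(Z_n)|>22\sqrt{s/k}\big],$$
so that $\psi\le1$ and $\mathsf{Noise}_{N,k}=\frac{484}k\int_0^\infty\psi(s)\,ds$.

The set of queries described in Lemma 5.5 is $\mathcal F_{n-1}$-measurable, and $Z_n$ has conditional density at most $1/\sigma$. Integrating the lemma over $z$ gives, for $M,s\ge1$,
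$$\psi(s)\le\frac{18M}{\sigma^2}e^{-s}+\frac1N\sum_{n=k+1}^N\Pr[R_n(Z_n)\ge Mk/N]. \tag{8}$$

**The dimension-free bound.** With $M=2N/k$, the last term vanishes because $R_n\le1$. Thus $\int\psi=O(\log(e/\sigma)+\log(N/k))$.

**The horizon-free bound.** Let $\Gamma=5^d+2$. We claim that the last term of (8) is at most $11\Gamma\sigma^{-1}M^{-1/3}$. It vanishes if $M>N/k$. Otherwise, apply Lemma 5.2 with
$$I_t\equiv1,\quad p=1,\quad G=\mathcal Z,\quad m=Mk/N,\quad\tau=NM^{-1/3},\quad a=4kM^{1/3}.$$
The three exceptional sets contribute at most
$$\Big(M^{-1/3}+\frac1{\sigma N}\Big)+\frac{8\Gamma M^{-1/3}}\sigma+\frac{e^{-M^{1/3}}}\sigma.$$
Since $M\le N$, the claim follows.

Taking $M=e^{3s/4}$ in (8) gives $\psi(s)\le29\Gamma\sigma^{-2}e^{-s/4}$. Hence $\int\psi=O(d+\log(e/\sigma))$. ∎

**Corollary 5.7.** *Let $\mathcal X=[0,1]^d$ be Euclidean, and suppose that $|\eta(x)-\eta(x')|\le\|x-x'\|^\beta$ with $0<\beta\le1$ and $2\beta<d$. For every $\sigma$-smooth process,*
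$$\frac1N\sum_{n=k+1}^N\mathbb E\big[(\hat\eta_n(Z_n)-\eta(X_n))^2\big]=O_{d,\beta}\left(\Big(\frac kN\Big)^{2\beta/d}+\frac{\log(e/\sigma)}k\right).$$

*Proof.* Theorem 5.6 bounds the noise. For the bias, we use the covering argument of [KP95]. For $r\le\sqrt d$, partition the cube into $O_d(r^{-d})$ cells of diameter at most $r$. Only the first $k$ arrivals in each cell can have a neighbor farther than $r$. The average squared bias is therefore at most
$$\int_0^\infty2\beta r^{2\beta-1}\min\Big\{1,O_d\Big(\frac k{Nr^d}\Big)\Big\}\,dr=O_{d,\beta}\big((k/N)^{2\beta/d}\big).\qquad∎$$

## A Basic Facts

### A.1 Proof of Fact 2.2

Take $p=1$ in the first case. In both cases, let $\phi_t$ be the $\nu$-density of $X_t$ given $\mathcal F_{t-p}$. Then $I_t=\mathbf 1[\phi_t(X_t)\le1/\sigma]$ are $(p,\sigma)$-flags.

In the first case, $\nu\{\phi_t>1/\sigma\}\le\sigma$. For small enough $\sigma$, uniform domination gives $\Pr[I_t=0\mid\mathcal F_{t-1}]\le\varepsilon$, and the martingale strong law applies.

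In the second case, the ergodic theorem shows that the rounds with $I_t=0$ have density $\Pr[\phi_0(X_0)>1/\sigma]$. This tends to zero with $\sigma$. ∎

### A.2 Proof of Fact 2.4

**Normed spaces.** A maximal $1/2$-separated subset of the unit sphere has at most $5^d$ points. So the sphere splits into at most $5^d$ Borel pieces, within each of which all distances are less than $1$.

Fix $w=(y,v)$. Group the points $z=(x,u)$ with $w\in B_m(z)$ and $x\ne y$ by the piece that contains the direction of $x-y$. If $z,z'$ are in the same group and $\|x'-y\|\le\|x-y\|$, then
$$\|x-x'\|<\big(\|x-y\|-\|x'-y\|\big)+\|x'-y\|=\|x-y\|.$$
Thus $z'\preceq_z w$, and so $z'\in B_m(z)$.

Split the points with $x=y$ into two more groups, according to whether $u\ge v$. Within either group, $|u'-v|\le|u-v|$ implies $|u-u'|\le|u-v|$, and again $z'\in B_m(z)$. Every group is therefore an $m$-clique.

**Upper doubling spaces.** Let $r=4(m/\delta)^{1/d}$ and $G=\{x:\nu(\mathrm{Ball}(x,r))\ge m\}\times[0,1]$. If $r\ge1$, then $G=\mathcal Z$. Otherwise, cover $\mathcal X$ by at most $(4/r)^d=\delta/m$ balls of radius $r/2$. Any of these that contains a point $x$ with $\nu(\mathrm{Ball}(x,r))<m$ has mass below $m$. Hence $\lambda(G^c)\le\delta$.

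If $z=(x,u)\in G$ and $w=(y,v)\in B_m(z)$, then $\rho(x,y)\le r$. Any two points within distance $r_0=(m/(2c))^{1/d}$ lie in each other's sets $B_m$. Since $r/r_0$ does not depend on $m$, the ball $\mathrm{Ball}(y,r)$ is covered by $\Gamma(\delta,c,d)$ balls of radius $r_0/2$. These give the required cliques. ∎

### A.3 Proof of Fact 2.5

Let $E=\{z\in G:Q(B_m(z))\le a\}$. For an $m$-clique $C\subseteq E$, counting pairs gives
$$Q(C)^2\le2\int_CQ(B_m(z))\,dQ(z)\le2a\,Q(C),$$
so $Q(C)\le2a$. Therefore $Q\{z\in E:w\in B_m(z)\}\le2\Gamma a$ for every $w$.

Taking $Q=\lambda$ and $a=m$ proves (3). For general $Q$, integrating over $w\sim\lambda$ gives $m\,Q(E)\le2\Gamma a$, which is (4). ∎
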